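\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\usepackage[breaklinks=true]{hyperref}
\usepackage{fullpage}

\newcommand{\MAXEFM}{\mathsf{MAXEFM}}
\newcommand{\MAXRSM}{\mathsf{MAXRSM}}
\newcommand{\LQ}{\mathsf{LQ}}
\newcommand{\WCC}{W[\mathsf{CC}]}
\newcommand{\WSAT}{W[\mathsf{SAT}]}
\newcommand{\WP}{W[\mathsf{P}]}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\D}{\mathcal{D}}

\begin{document}
\title{Envy-freeness versus Relaxed Stability for Few Lower-Quotas:\\ A Comparator Circuit Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Envy-freeness versus Relaxed Stability for Few Lower-Quotas}
\institute{}
\maketitle

\begin{abstract}
We study one-to-one matchings of agents to resources under two-sided preferences, where $q$ of the resources have a lower-quota and must be matched. A largest such matching that is envy-free ($\MAXEFM$), and a largest one that is relaxed stable ($\MAXRSM$), can be found by the same method: try all partners for the $q$ resources and complete each attempt with a stable matching. Limaye showed that $\MAXEFM$ is $W[1]$-hard in $q$. We ask whether the two problems are equally hard.

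We prove that $\MAXEFM$ is equivalent, under parameterized reductions, to weighted satisfiability of comparator circuits. In particular it is $\WSAT$-hard, even with master lists on both sides. We also prove that the exponent of the enumeration for $\MAXEFM$ can be reduced by a constant factor if and only if the same is possible for satisfiability of comparator circuits. In contrast, $\MAXRSM$ is $W[1]$-complete under acyclic preferences, which include a master list on either side. Under such preferences, therefore, envy-freeness is strictly harder than relaxed stability unless $W[1]=\WSAT$. The $W[1]$ upper bound rests on a structural theorem: the passage of $r$ ones through a comparator network can be certified by $f(r)$ entries of a precomputed family, whose size is polynomial with an exponent independent of $r$.
\end{abstract}

\section{Introduction}\label{sec:intro}

In many allocation problems, some resources cannot be left without an agent. A rural clinic needs a doctor, whether or not any doctor ranks it highly. Such demands are modelled by lower-quotas~\cite{HIM16,Yokoi20,KLNN20}.

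An instance is a bipartite graph $G=(\A\cup\B,E)$ on agents $\A$ and resources $\B$, with $n$ vertices, $m$ edges and no isolated vertex. Every vertex $v$ has a strict preference order $\succ_v$ on its neighbours. Every resource has upper-quota $1$ and lower-quota $0$ or $1$. Those with lower-quota $1$ are the $\LQ$ resources. We let $q\ge 1$ be their number and $\ell_{LQ}$ the maximum length of their preference lists. Larger quotas are treated in Section~\ref{sec:disc}.

For a matching $M$, we write $M(v)$ for the partner of $v$. If $v$ has none then $M(v)=\bot$, which $v$ ranks below all its neighbours. The matching is {\em feasible} if it matches every $\LQ$ resource, and {\em minimal feasible} if in addition it matches no other resource.

\medskip\noindent{\bf Two relaxations of stability. }
An edge $(a,b)$ {\em blocks} $M$ if $b\succ_a M(a)$ and $a\succ_b M(b)$, and $M$ is {\em stable} if no edge blocks it. Stable matchings exist~\cite{GS62}, and by the Rural Hospitals Theorem~\cite{Roth86} they all match the same vertices. They need not be feasible, which motivates the following notions.

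\begin{definition}[Envy-freeness~\cite{Yokoi20,WR18}]
Agent $a$ {\em envies} agent $a'$ in $M$ if $a'$ is matched and $(a,M(a'))$ is an edge that blocks $M$. A matching is {\em envy-free} if no agent envies another.
\end{definition}

\begin{definition}[Relaxed stability~\cite{KLNN20}]
A matching is {\em relaxed stable} if the agent of every blocking edge is matched to an $\LQ$ resource.
\end{definition}

Given $G$ and an integer $k$, the problem $\MAXEFM$ asks whether $G$ has a feasible, envy-free matching of size at least $k$. The problem $\MAXRSM$ asks the same with relaxed stability in place of envy-freeness.

\medskip\noindent{\bf Complexity with few lower-quotas. }
Krishnaa~et~al.~\cite{KLNN20} prove that both problems are $\mathsf{NP}$-hard. Limaye~\cite{Limaye21} solves both in time $O(m\cdot\ell_{LQ}^{\,q})$ by enumerating the minimal feasible matchings and extending each with a stable matching. The same paper shows that $\MAXEFM$ is $W[1]$-hard in $q$. It does not classify $\MAXRSM$ for this parameter.

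The two algorithms are almost identical, but a guess has different effects in them. Suppose that an agent is sent to an $\LQ$ resource at the end of its list. Under envy-freeness, {\em every} resource on that list is now closed to all the agents it ranks lower. Under relaxed stability, the agent just leaves one vacancy behind. We ask whether this makes one problem harder than the other, and where exactly each of them lies.

\medskip\noindent{\bf Comparator circuits. }
A {\em comparator network} consists of a set of wires, each carrying a bit, and a sequence of gates. A gate $(u,v)$ on two distinct wires puts the conjunction of their bits on $u$ and the disjunction on $v$. A {\em comparator circuit} is a network with one output wire, in which every wire is initialized by a literal or a constant. A literal may be used on many wires, but a computed bit cannot be copied. The size $|C|$ of a circuit $C$ is its number of wires and gates. We use the following standard facts (see~\cite{CFL14}).

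\begin{proposition}\label{prop:cc}
Comparator circuits for the following can be built in polynomial time: a given Boolean formula; a threshold function; the negation of a given comparator circuit; and the result of substituting comparator circuits for the variables of a comparator circuit.
\end{proposition}
\begin{proof}
For a formula, push the negations to the leaves and use one wire per leaf. For a threshold, sort the wires by bubble sort. To negate, negate all initial values and reverse every gate. To substitute, give every wire its own copy of the required circuit or of its negation. \qed
\end{proof}

Weighted satisfiability asks for a satisfying assignment with exactly $\kappa$ true variables, where $\kappa$ is the parameter. The problems that reduce to it form the class $\WSAT$ when the input is a formula, and $\WP$ when it is a Boolean circuit~\cite{ADF95,FG06}. We write $\WCC$ for the class obtained from comparator circuits. All reductions are many-one fpt-reductions. By Proposition~\ref{prop:cc},
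\[
W[1]\subseteq W[2]\subseteq\cdots\subseteq\WSAT\subseteq\WCC\subseteq\WP .
\]

\subsection{Our contributions}\label{sec:contrib}

\noindent{\bf Preference restrictions. }
A {\em master list} is a linear order on one side of $G$ with which all preference lists of the other side agree. We call $G$ {\em acyclic} if the edges incident on non-$\LQ$ resources have a linear order that agrees with the preferences of every vertex. This is the globally ranked pairs condition of~\cite{ALMO08}, imposed only on the non-$\LQ$ part of $G$. Such an order can be found by topological sorting. A master list on either side makes $G$ acyclic: sort the edges by their endpoint in the master list, and break ties by the preferences of that endpoint.

\medskip\noindent{\bf Our results. }
We first determine the complexity of $\MAXEFM$, with no restriction on preferences.

\begin{theorem}\label{thm:efm}
$\MAXEFM$ parameterized by $q$ is $\WCC$-complete, and hence $\WSAT$-hard. The hardness holds even when $k=|\A|$, both sides have master lists, and every non-$\LQ$ resource has at most three neighbours.
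\end{theorem}

Under acyclic preferences, relaxed stability lies at the bottom of the hierarchy. The $W[1]$ upper bound is the technical core of the paper.

\begin{theorem}\label{thm:rsm}
$\MAXRSM$ parameterized by $q$ is $W[1]$-complete on acyclic instances. The hardness holds even when both sides have master lists. On arbitrary instances, the problem belongs to $\WCC$.
\end{theorem}

\begin{corollary}
With parameter $q$, $\MAXRSM$ reduces to $\MAXEFM$. If both problems are restricted to acyclic instances, there is no reduction in the other direction unless $W[1]=\WSAT=\WCC$.
\end{corollary}

The link with comparator circuits also tells us what it would take to beat the enumeration in~\cite{Limaye21}.

\begin{theorem}\label{thm:fine}
The following statements are equivalent.
\begin{enumerate}
\item[(i)] For some $\epsilon>0$ and some function $f$, $\MAXEFM$ is solvable in time $f(q)\cdot\ell_{LQ}^{(1-\epsilon)q}\cdot m^{O(1)}$.
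\item[(ii)] For some $\delta>0$, satisfiability of a comparator circuit $C$ with $\nu$ variables is decidable in time $2^{(1-\delta)\nu}\cdot|C|^{O(1)}$.
\end{enumerate}
\end{theorem}

In particular, (i) would give an exponential speed-up for satisfiability of arbitrary Boolean formulas. Table~\ref{tab:summary} compares the classification with what was known.

\begin{table}[!ht]
\centering
\begin{tabular}{|l|l|l|l|}\hline
{\bf Problem} & {\bf Known~\cite{Limaye21}} & {\bf Acyclic instances} & {\bf All instances}\\\hline
$\MAXEFM$ & $W[1]$-hard, in $\mathsf{XP}$ & $\WCC$-complete (Thm.~\ref{thm:efm}) & $\WCC$-complete (Thm.~\ref{thm:efm})\\\hline
$\MAXRSM$ & in $\mathsf{XP}$ & $W[1]$-complete (Thm.~\ref{thm:rsm}) & $W[1]$-hard, in $\WCC$ (Thm.~\ref{thm:rsm})\\\hline
\end{tabular}
\caption{Complexity with parameter $q$}
\label{tab:summary}
\end{table}

\noindent{\bf Other related work. }
The equivalence between {\em computing} a stable matching and {\em evaluating} a comparator circuit is due to Mayr and Subramanian~\cite{MS92,Sub94}, and is developed further by Cook, Filmus and L\^e~\cite{CFL14}. Our Lemmas~\ref{lem:smcircuit} and~\ref{lem:gadget} adapt their two simulations. Stockhusen and Tantau~\cite{ST13} obtain parameterized classes by adding bounded nondeterminism to $\mathsf{NC}^1$, $\mathsf{L}$ and $\mathsf{NL}$, and the definition of $\WCC$ follows that pattern. Friemel~et~al.~\cite{FHKS26} prove $\WSAT$-hardness for a bottleneck matching problem without preferences. Cavalar and Lu~\cite{CL22} beat exhaustive search for comparator circuits with somewhat fewer than $\nu^{1.5}$ wires.

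Yokoi~\cite{Yokoi20} decides in polynomial time whether a feasible, envy-free matching exists. Nasre, Nimbhorkar and Ranjan~\cite{NNR23} extend relaxed stability to ties and two-sided lower-quotas. Finding a matching larger than a stable one is $W[1]$-hard in the number of blocking edges allowed~\cite{GJRSZ20}, even with master lists~\cite{SC22}. In a relaxed stable matching, that number is not bounded in terms of $q$. For the model in which a resource may close instead of meeting its lower-quota, see Boehmer and Heeger~\cite{BH20}.

\medskip\noindent{\em Organization of the paper. }
Section~\ref{sec:wcc} places both problems in $\WCC$, and Section~\ref{sec:w1} places acyclic $\MAXRSM$ in $W[1]$. Section~\ref{sec:hardness} contains the reductions that complete the three theorems. Section~\ref{sec:disc} discusses larger quotas and the case that remains open.

\section{Membership in $\WCC$}\label{sec:wcc}

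We first express the extension step of~\cite{Limaye21} in a form that depends only on {\em which resources} a stable matching covers. We then evaluate it by a comparator circuit.

\subsection{Extending a minimal feasible matching}

The next fact is known~\cite{WR18}; we include its short proof.

\begin{lemma}\label{lem:dom}
Let $N$ be the stable matching computed by the agent-proposing Gale--Shapley algorithm, and let $N'$ be an envy-free matching of the same instance. Then $N(a)\succeq_a N'(a)$ for every agent $a$.
\end{lemma}
\begin{proof}
Otherwise, consider the first time that an agent $a$ is rejected by $b=N'(a)$, in favour of some $a'\succ_b a$. Agent $a'$ has not been rejected by $N'(a')$, and $N'(a')\neq b$. Hence $b\succ_{a'}N'(a')$, so $a'$ envies $a$ in $N'$. \qed
\end{proof}

For a minimal feasible matching $M$ we define two subgraphs of $G$. They inherit the preferences of $G$, and their lower-quotas are ignored.
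\begin{itemize}
\item $H_{rs}(M)$ has the edges $(a,b)$ such that $a$ is unmatched in $M$ and, if $b$ is an $\LQ$ resource, $a\succ_b M(b)$.
\item $H_{ef}(M)$ is obtained from $H_{rs}(M)$ by deleting every edge $(a,b)$ for which $b$ is a non-$\LQ$ resource and some agent $a'$ matched in $M$ satisfies $a'\succ_b a$ and $b\succ_{a'}M(a')$.
\end{itemize}
Call such a subgraph {\em successful} if its stable matchings match no $\LQ$ resource and have size at least $k-q$. By the Rural Hospitals Theorem, this can be tested on any one stable matching.

\begin{lemma}\label{lem:extend}
Let $M$ be a minimal feasible matching.
\begin{enumerate}
\item[(i)] $M$ is contained in a relaxed stable matching of size at least $k$ if and only if $H_{rs}(M)$ is successful.
\item[(ii)] $M$ is contained in an envy-free matching of size at least $k$ if and only if no agent matched in $M$ envies another in $M$, and $H_{ef}(M)$ is successful.
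\end{enumerate}
\end{lemma}
\begin{proof}
The matchings that contain $M$ are the sets $M\cup N$, where $N$ is a matching of $H_{rs}(M)$ that avoids the $\LQ$ resources.

(i) Let $a$ be unmatched in $M$. An edge $(a,b)$ blocks $M\cup N$ in $G$ exactly when it lies in $H_{rs}(M)$ and blocks $N$ there. So $M\cup N$ is relaxed stable exactly when $N$ is stable in $H_{rs}(M)$.

(ii) Suppose that both conditions hold, and let $N$ be stable in $H_{ef}(M)$. Assume that $a$ envies $a'$ in $M\cup N$, and let $b$ be the partner of $a'$. If $a$ is matched in $M$, then $b$ is a non-$\LQ$ resource by the first condition, and $(a',b)$ would have been deleted. So $a$ is unmatched in $M$. Then $(a,b)$ is an edge of $H_{ef}(M)$. For an $\LQ$ resource $b$ this holds because $a\succ_b M(b)$. For any other $b$ it holds because $a\succ_b a'$ and $(a',b)$ was not deleted. This edge blocks $N$, a contradiction.

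Conversely, let $M\cup N'$ be envy-free and of size at least $k$. The first condition is immediate. Moreover, $N'$ uses no deleted edge and is envy-free in $H_{ef}(M)$. Let $N$ be the stable matching of $H_{ef}(M)$ from Lemma~\ref{lem:dom}, so that $|N|\ge|N'|\ge k-q$. If $N$ matched an agent $a$ to an $\LQ$ resource $b$, then $b\succ_a N'(a)$ and $a\succ_b M(b)$. Thus $a$ would envy $M(b)$ in $M\cup N'$. Hence $H_{ef}(M)$ is successful. \qed
\end{proof}

\subsection{A comparator circuit for both problems}

The following is a version of Subramanian's fixed-point method~\cite{Sub94}. It uses a conditional gate as in~\cite{CFL14}.

\begin{lemma}\label{lem:smcircuit}
For every resource $b$, one can build in polynomial time a comparator circuit $C_b$ on variables $(z_e)_{e\in E}$ that outputs $1$ if and only if $b$ is matched in the stable matchings of the subgraph $\{e: z_e=1\}$.
\end{lemma}
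\begin{proof}
Introduce Boolean unknowns $\alpha(a,i)$ for each agent $a$ and $1\le i\le\deg(a)+1$, and $\beta(b,j)$ for each resource $b$ and $1\le j\le\deg(b)+1$. Require $\alpha(a,1)=1$ and $\beta(b,1)=0$. For an edge $e=(a,b)$ in position $i$ of the list of $a$ and position $j$ of the list of $b$, require
\[
\alpha(a,i+1)=\alpha(a,i)\wedge\bigl(\beta(b,j)\vee\neg z_e\bigr),\qquad
\beta(b,j+1)=\beta(b,j)\vee\bigl(\alpha(a,i)\wedge z_e\bigr).
\]
Given a solution, let $N$ consist of the edges with $z_e=1$, $\alpha(a,i)=1$ and $\beta(b,j)=0$. Along any list, $\alpha$ never rises and $\beta$ never falls, and they change exactly across the edges of $N$. So $N$ is a matching. Moreover, $\alpha(a,i)=0$ if and only if $a$ is matched to one of its first $i-1$ choices, and $\beta(b,j)=1$ if and only if $b$ is matched to one of its first $j-1$ choices. An edge of the subgraph outside $N$ has $\alpha(a,i)=0$ or $\beta(b,j)=1$, so it does not block $N$. Thus $N$ is stable, and $\beta(b,\deg(b)+1)$ is the required output.

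The right-hand sides are monotone in the unknowns. Start with all unknowns equal to $0$ and update them simultaneously. There are $2m+n$ unknowns, so a solution is reached within $2m+n$ rounds.

In a round, each old value is needed for at most one edge, and the constants come from fresh wires. For an edge $e$, let wires $u$ and $v$ carry $\alpha(a,i)$ and $\beta(b,j)$. Take fresh wires $w$ and $w'$, initialized by $z_e$ and $\neg z_e$. The four gates $(u,w),(u,v),(w,w'),(w,u)$ leave the new $\alpha(a,i+1)$ on $u$ and the new $\beta(b,j+1)$ on $v$. \qed
\end{proof}

\begin{lemma}\label{lem:member}
Given $(G,k)$, one can build in polynomial time a comparator circuit with a variable $y_e$ for each edge $e$ incident on an $\LQ$ resource, with the following property. It outputs $1$ if and only if $M=\{e:y_e=1\}$ is a minimal feasible matching contained in an envy-free matching of size at least $k$. The same holds for relaxed stability.
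\end{lemma}
\begin{proof}
Formulas of polynomial size in the variables $y_e$ express that $M$ is a minimal feasible matching, that no agent matched in $M$ envies another, and that a given edge belongs to $H_{ef}(M)$ or to $H_{rs}(M)$. Substitute the formulas of the last kind for the variables $z_e$ of the circuits $C_b$. The subgraph is successful if and only if $C_b=0$ for every $\LQ$ resource and $C_b=1$ for at least $k-q$ resources. The claim follows from Lemma~\ref{lem:extend} and a constant number of rounds of substitution (Proposition~\ref{prop:cc}). \qed
\end{proof}

Every feasible matching contains a minimal feasible one, and the latter has exactly $q$ edges. So Lemma~\ref{lem:member} places $\MAXEFM$ and $\MAXRSM$ in $\WCC$.

\section{Membership in $W[1]$}\label{sec:w1}

On an acyclic instance, testing $H_{rs}(M)$ amounts to sending $2q$ ones through a fixed comparator network (Section~\ref{sec:w1rsm}). These ones may meet each other polynomially many times, so a $W[1]$ certificate cannot list the meetings. Nor can we tabulate all configurations, since the exponent would depend on $q$. We show that a much smaller table is enough.

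\subsection{Shortcuts in a comparator network}

Consider a network with wire set $W$ and gates numbered $1,\dots,L$. A {\em configuration} is the set of wires that carry $1$. {\em Times} are the integers $0,\dots,L$, and gate $t$ acts between times $t-1$ and $t$. For $s\le t$, let $\phi_{s,t}(T)$ be the result of applying gates $s+1,\dots,t$ to the configuration $T$. This map preserves cardinality and inclusion. A {\em cell} is a pair $(w,t)$ of a wire and a time, and $Z=|W|(L+1)$ is the number of cells.

\begin{theorem}\label{thm:shortcut}
Let $r\ge2$ and $\gamma=(6r^3)^{r^2}$. In time $(2r)^r Z^{O(1)}$ one can compute a family $\F$ of at most $((2r)^r+1)Z^2$ pairs $(s,T)$, where $s$ is a time, $T\subseteq W$ and $1\le|T|\le r$, with the following property.

Let $S$ be any set of $r$ wires, and put $S_t=\phi_{0,t}(S)$. There are times $0=t_0\le t_1\le\dots\le t_\gamma=L$ such that, for every $i<\gamma$ and every $w\in S_{t_{i+1}}$, some $(t_i,T)\in\F$ satisfies
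\[
T\subseteq S_{t_i}\quad\text{and}\quad w\in\phi_{t_i,t_{i+1}}(T).
\]
\end{theorem}

The idea is as follows. Suppose that one token is diverted by another. Had the second token been absent, the first would have continued along the route of the second. So the position of one token reveals the later positions of the tokens that affect it. We cut time into a bounded number of intervals, in which a later position determines the earlier ones up to about $Z^{1/r}$ choices. Recovering up to $r$ tokens then costs only one more factor of $Z$.

\medskip\noindent{\bf Scenes and their forests. }
A {\em scene} is a pair $D=(t_D,Y)$ of a time and a configuration. For $t\ge t_D$ we write $D_t=\phi_{t_D,t}(Y)$. The {\em empty scene} is $(0,\emptyset)$.

The forest $F_D$ describes the motion of one additional $1$. Its nodes are the cells $(w,t)$ with $t\ge t_D$ and $w\notin D_t$. For $t<L$, the parent of $(w,t)$ is the unique node $(w',t+1)$ with
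\[
\phi_{t,t+1}(D_t\cup\{w\})=D_{t+1}\cup\{w'\}.
\]
Every node counts as its own ancestor and descendant. For a node $h=(w,t)$, let $D+h$ be the scene $(t,D_t\cup\{w\})$. For $t'\ge t$, the configuration $(D+h)_{t'}$ consists of $D_{t'}$ and the wire of the ancestor of $h$ at time $t'$.

We classify the nodes by subtree size, in a coarse version of the heavy path decomposition~\cite{ST83}. Let $R=\lfloor Z^{1/r}\rfloor+1$, so that $Z<R^r\le 2^rZ$. A node with $p$ descendants has {\em level} $\lfloor\log_R p\rfloor$. Levels lie in $\{0,\dots,r-1\}$ and do not decrease towards the root. A node is a {\em head} if none of its children has the same level. Every node has a descendant of its own level that is a head. A head $h$ is {\em visible} from a node $c$ if $h$ and $c$ have a common ancestor with the same level as $h$.

\begin{lemma}\label{lem:visible}
At most $rR$ heads are visible from any node $c$ of $F_D$.
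\end{lemma}
\begin{proof}
Fix a level $\lambda$. The visible heads of level $\lambda$ are descendants of the latest ancestor of $c$ of level $\lambda$, which has fewer than $R^{\lambda+1}$ descendants. No head is a proper ancestor of another head of the same level. So these heads have disjoint subtrees, each with at least $R^\lambda$ nodes, and there are fewer than $R$ of them. \qed
\end{proof}

\noindent{\bf Construction of the family $\F$. }
For every cell $c=(w,s)$ we define sets of scenes $\D_0(c),\dots,\D_{r-1}(c)$.
\begin{enumerate}
\item $\D_0(c)$ contains only the empty scene.
\item $\D_{j+1}(c)$ consists of the scenes $D+h$ such that $D\in\D_j(c)$, the cell $c$ is a node of $F_D$, and $h$ is a head of $F_D$ that is visible from $c$ and has time at most $s$.
\end{enumerate}
The family $\F$ contains $(s,D_s\cup\{w\})$ for every cell $c=(w,s)$ and every scene $D$ in one of these sets. It also contains every pair $(s,T)$ with $1\le|T|\le2$.

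A scene in $\D_j(c)$ has $j$ ones, so all the sets $T$ have size at most $r$. By Lemma~\ref{lem:visible}, there are at most $Z\sum_{j<r}(rR)^j\le Z(rR)^r\le(2r)^rZ^2$ choices of $(c,D)$. Each takes time $Z^{O(1)}$ to process. There are at most $Z^2$ pairs with $1\le|T|\le2$. This gives the size and time bounds of Theorem~\ref{thm:shortcut}.

\medskip\noindent{\bf Tokens. }
Fix $S$ and place tokens $1,\dots,r$ on its wires. At gate $t=(u,v)$ they move as follows. A token outside $\{u,v\}$ stays where it is. A token that is alone on $\{u,v\}$ goes to $v$. If tokens $i<j$ occupy $\{u,v\}$, then $i$ goes to $v$ and $j$ goes to $u$; we say that $i$ {\em deflects} $j$ at gate $t$. Let $P_j(t)$ be the wire of token $j$ at time $t$, and let $c_j(t)=(P_j(t),t)$. Then $S_t=\{P_1(t),\dots,P_r(t)\}$.

An {\em interval} is a non-empty set of consecutive times. A scene $D$ {\em shows} a set $J$ of tokens on an interval $I$ if $t_D\le\min I$ and $D_t=\{P_j(t):j\in J\}$ for all $t\in I$.

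\begin{lemma}\label{lem:parent}
Let $D$ show $J$ on $I$, let $j\notin J$, and let $t-1,t\in I$. If a token $i\notin J$ deflects $j$ at gate $t$, then the parent of $c_j(t-1)$ in $F_D$ is $c_i(t)$. Otherwise it is $c_j(t)$.
\end{lemma}
\begin{proof}
Let gate $t$ be $(u,v)$. The claim is clear unless $j$ is on $\{u,v\}$. If the other wire of the gate holds no token of $J$, then the parent is $(v,t)$. This cell is occupied by the token that deflects $j$ if there is one, and by $j$ otherwise. If the other wire holds a token $i\in J$, then $v\in D_t$ and the parent is $(u,t)$. Since $D$ shows $J$ at time $t$, the token on $v$ is $i$. Hence $j$ is on $u$. \qed
\end{proof}

Fix a token $z$. A pair of times $s\le t$ is {\em certified} if some $(s,T)\in\F$ satisfies $T\subseteq S_s$ and $P_z(t)\in\phi_{s,t}(T)$. Every pair with $t\le s+1$ is certified: let $T$ consist of the wire of $z$ and the wire of the token that deflects it, if any.

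For an interval $I$ and a set $J$ with $z\notin J$, let $U(I,J)$ be the set of tokens outside $J$ that are deflected by a token outside $J$ at some gate $t$ with $t-1,t\in I$. The smallest token outside $J$ is not in this set, so $|U(I,J)|\le r-1$. Define the {\em rank}
\[
\rho(I,J)=r\,(r-1-|J|)+|U(I,J)|,\qquad\text{so that } 0\le\rho(I,J)<r^2.
\]

\begin{lemma}\label{lem:cuts}
Let $D$ show $J$ on $I$, where $z\notin J$. There is a set $\Theta$ of at most $(6r^3)^{\rho(I,J)}$ times with the following property. A pair $s<t$ in $I$ is certified whenever $D\in\D_{|J|}(c_z(s))$ and no element of $\Theta$ lies strictly between $s$ and $t$.
\end{lemma}
\begin{proof}
We use induction on $\rho=\rho(I,J)$. Write $U=U(I,J)$.

Suppose that $z\notin U$, which includes the case $\rho=0$. Take $\Theta=\emptyset$. For $s,t$ as in the statement, let $T=D_s\cup\{P_z(s)\}$. Then $(s,T)\in\F$ and $T\subseteq S_s$. By Lemma~\ref{lem:parent}, $c_z(t)$ is an ancestor of $c_z(s)$ in $F_D$, so $P_z(t)\in\phi_{s,t}(T)$.

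Now let $z\in U$, and let $Q$ be the set of tokens outside $J\cup U$.

\smallskip\noindent{\em Step 1: partition by levels.}
For $j\in Q$, the nodes $c_j(t)$ with $t\in I$ form a path towards the root of $F_D$, by Lemma~\ref{lem:parent}. The level changes at most $r-1$ times along this path. So we can partition $I$ into at most $r^2$ intervals, on each of which every token of $Q$ keeps its level. Steps 2 and 3 are applied to each such interval $K$.

\smallskip\noindent{\em Step 2: split off $r$ suffixes.}
Remove from $K$ its longest suffix $K_1$ with $U(K_1,J)\ne U$. Such a suffix exists, since an interval with a single time has no deflections. From the rest, remove the longest suffix $K_2$ with $U(K_2,J)\neq U$. Continue until $r$ suffixes have been removed or nothing is left. If something is left, call it $K_0$. In that case, the maximality of the suffixes gives the following.
\begin{itemize}
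\item[$(*)$] For each $i=1,\dots,r$, every token of $U$ is deflected by a token outside $J$ at some gate $t\in K_i$.
\end{itemize}

\noindent{\em Step 3: recover one more token on $K_0$.}
For $j\in Q$, choose a head $h_j$ of $F_D$ that is a descendant of $c_j(\min K)$ and has the same level. Then $D+h_j$ shows $J\cup\{j\}$ on $K$. We claim:
\begin{itemize}
\item[$(**)$] If $s\in K_0$ and $D\in\D_{|J|}(c_z(s))$, then $D+h_j\in\D_{|J|+1}(c_z(s))$ for some $j\in Q$.
\end{itemize}
To see this, follow the ancestors of $c_z(s)$ up to time $\max K$. By Lemma~\ref{lem:parent}, each is the cell of a token outside $J$. This token changes exactly when it is deflected by a token outside $J$, and it is then replaced by a smaller one. Once it belongs to $Q$, it no longer changes. If it stayed in $U$ throughout, then by $(*)$ it would change during each of $K_r,\dots,K_1$. That would be $r$ decreases among $r$ tokens, which is impossible.

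So $c_j(\max K)$ is an ancestor of $c_z(s)$ for some $j\in Q$. It is also an ancestor of $h_j$, and by Step 1 it has the level of $h_j$. Hence $h_j$ is visible from $c_z(s)$. The time of $h_j$ is at most $\min K\le s$, and $(**)$ follows.

\smallskip\noindent{\em Step 4: induction.}
For every $K$, apply the induction hypothesis to $(D,J,K_i)$ for each suffix $K_i$. If $K_0$ exists, apply it also to $(D+h_j,J\cup\{j\},K_0)$ for each $j\in Q$; note that $j\ne z$. The rank falls in the first case because $U(K_i,J)\subsetneq U$. In the second case its first term falls by $r$, and its second term is at most $r-1$.

Let $\Theta$ be the union of the resulting sets and the endpoints of all the parts $K_0,K_1,\dots,K_r$. There are at most $2r^3$ applications and at most $2r^2(r+1)\le4r^3$ endpoints. Therefore
\[
|\Theta|\le 4r^3+2r^3(6r^3)^{\rho-1}\le(6r^3)^{\rho}.
\]
Let $s<t$ be as in the statement. If they lie in different parts, then $t=s+1$, because $\Theta$ contains all endpoints; so the pair is certified. If both lie in a suffix $K_i$, the induction hypothesis for $K_i$ applies. If both lie in $K_0$, it applies with the token $j$ given by $(**)$. \qed
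\end{proof}

To finish the proof of Theorem~\ref{thm:shortcut}, apply Lemma~\ref{lem:cuts} to every token $z$, with the empty scene, $J=\emptyset$ and $I=\{0,\dots,L\}$. The condition $D\in\D_0(c_z(s))$ always holds. The $r$ resulting sets, together with $0$ and $L$, contain at most $r(6r^3)^{r^2-1}+2\le\gamma+1$ times. List them in order as $t_0,\dots,t_\gamma$, with repetitions if necessary. Every consecutive pair is certified for every token, as required.

\subsection{The $\MAXRSM$ problem on acyclic instances}\label{sec:w1rsm}

We use the following characterization~\cite{DFR98,FG06}. Deciding whether a given finite relational structure satisfies a given existential first-order sentence, parameterized by the length of the sentence, is in $W[1]$.

\medskip\noindent{\bf Construction of the network. }
Let $G$ be acyclic. Form a graph $G^*$ from $G$ by replacing the $\LQ$ resources with {\em probes}. There is a probe $x_e$ for every edge $e=(a,x)$ of $G$ with $x$ an $\LQ$ resource, and it is adjacent to the agents $a'$ with $a'\succ_x a$. An agent ranks the probes of $x$ consecutively, in the place of $x$.

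Insert the probe edges into the linear order of the non-$\LQ$ edges so that the order agrees with the list of every agent. This can be done separately for each agent. Let every probe rank its edges by the resulting order.

For a minimal feasible matching $M$, let $G^*(M)$ be obtained from $G^*$ by deleting the agents matched in $M$ and the probes $x_e$ with $e\notin M$. Up to isolated vertices, this is $H_{rs}(M)$ with each $\LQ$ resource renamed as a probe and its list possibly reordered. The order of the list of an unmatched resource does not affect stability. Hence $H_{rs}(M)$ is successful if and only if a stable matching of $G^*(M)$ matches no probe and has size at least $k-q$.

One stable matching of $G^*(M)$ is found greedily: scan the edges in order, and take an edge if both its endpoints are still free. We simulate the scan by a network $\Gamma^*$. It has a wire for every vertex of $G^*$, and a gate $(b,a)$ for every edge $(a,b)$, in order. A resource wire carries $1$ when the resource is present and free. An agent wire carries $0$ when the agent is present and free. The gate $(b,a)$ changes its wires exactly when $b$ carries $1$ and $a$ carries $0$, and then it flips both, as the scan does.

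The initial configuration is $B\cup S(M)$, where $B$ is the set of non-$\LQ$ resources and
\[
S(M)=\bigcup_{e=(a,x)\in M}\{a,x_e\},\qquad |S(M)|=2q .
\]
Let $\phi^*$ be the map computed by $\Gamma^*$. By Lemma~\ref{lem:extend}(i), $M$ extends to a relaxed stable matching of size at least $k$ if and only if $X=\phi^*(B\cup S(M))$ satisfies
\begin{equation}\label{eq:accept}
x_e\in X\ \text{ for all } e\in M,\qquad\text{and}\qquad |B\setminus X|\ge k-q .
\end{equation}

The set $B$ does not depend on $M$, so it can be eliminated. Let $W$ be the set of wires outside $B$.

\begin{lemma}\label{lem:background}
In polynomial time one can compute a network $\Gamma$ on $W$, computing a map $\phi$, and a bijection $\pi$ from $W$ to the wires outside $\phi^*(B)$, such that $\phi^*(B\cup S)=\phi^*(B)\cup\pi(\phi(S))$ for all $S\subseteq W$.
\end{lemma}
\begin{proof}
We maintain the statement for prefixes of $\Gamma^*$, starting with no gates and the identity map. Let $B'$ be the current image of $B$, and let $(u,v)$ be the next gate. If $v\in B'$, the gate has no effect. If $u\in B'$ and $v\notin B'$, it exchanges the two bits, and we redirect $\pi^{-1}(v)$ to $u$. If $u,v\notin B'$, we append the gate $(\pi^{-1}(u),\pi^{-1}(v))$ to $\Gamma$. \qed
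\end{proof}

\begin{lemma}\label{lem:w1}
On acyclic instances, $\MAXRSM$ parameterized by $q$ is in $W[1]$.
\end{lemma}
\begin{proof}
Let $\Gamma$ have $L$ gates, and apply Theorem~\ref{thm:shortcut} to it with $r=2q$. Consider certificates that consist of the following.
\begin{enumerate}
\item The $q$ edges of a minimal feasible matching $M$.
\item Times $0=t_0\le\dots\le t_\gamma=L$, and sets $Y_0,\dots,Y_\gamma$ of $r$ distinct wires each, with $Y_0=S(M)$.
\item For every $i<\gamma$ and $w\in Y_{i+1}$, a pair $(t_i,T)\in\F$ with $T\subseteq Y_i$ and $w\in\phi_{t_i,t_{i+1}}(T)$.
\end{enumerate}
A certificate is accepted if $X=\phi^*(B)\cup\pi(Y_\gamma)$ satisfies~\eqref{eq:accept}.

By monotonicity and induction on $i$, every certificate has $Y_i\subseteq\phi_{0,t_i}(S(M))$. Both sets have size $r$, so they are equal. By Lemma~\ref{lem:background}, an accepted certificate therefore shows that $(G,k)$ is a yes-instance. Conversely, Theorem~\ref{thm:shortcut} provides an accepted certificate for every yes-instance.

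It remains to express this by an existential sentence. The universe consists of the edges of $G$, the wires, the times and the members of $\F$. We precompute the following relations, each of arity at most three:
\begin{itemize}
\item the order on times, and the two times $0$ and $L$;
\item ``$e$ is incident on an $\LQ$ resource'' and ``$e$ and $e'$ are disjoint'';
\item ``$w$ is the agent of $e$'', ``$w=x_e$'', ``$\pi(w)=x_e$'' and ``$\pi(w)\in B$'';
\item for a member $(s,T)$ of $\F$: its time $s$; the $p$-th wire of $T$ for each $p\le r$, repeating wires if $|T|<r$; and the pairs $(t,w)$ with $t\ge s$ and $w\in\phi_{s,t}(T)$.
\end{itemize}
This takes time $f(q)\,m^{O(1)}$ for a computable function $f$. A certificate has $O(r\gamma)$ elements, and items 1--3 are quantifier-free conditions on them.

So is acceptance. The bit on a resource wire of $\Gamma^*$ never rises, so no probe lies in $\phi^*(B)$. Hence the first part of~\eqref{eq:accept} says that for each $e\in M$ some $w\in Y_\gamma$ has $\pi(w)=x_e$. The second part says that at most $|B\setminus\phi^*(B)|-k+q$ of the $r$ wires $w\in Y_\gamma$ have $\pi(w)\in B$, and this number is known in advance. The length of the sentence is thus bounded by a computable function of $q$. \qed
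\end{proof}

\section{Parameterized hardness results}\label{sec:hardness}

Both reductions use the same simulation of a comparator network. It is a variant of the reduction to greedy matching in~\cite{MS92,CFL14}. The two reductions differ in how the inputs are supplied.

\medskip\noindent{\bf The gate gadget. }
The gates cut every wire into {\em segments}, the first of which is {\em initial} and the last {\em final}. Every segment $\sigma$ gets a non-$\LQ$ resource $b_\sigma$. Let gate $i$ have incoming segments $\sigma$ and $\tau$, and outgoing segments $\vee_i$ and $\wedge_i$ that carry the disjunction and the conjunction. It gets two {\em gate agents} with the lists
\[
g_i:\ b_\sigma,\ b_\tau,\ b_{\vee_i}\qquad\qquad g_i':\ b_\tau,\ b_{\wedge_i}.
\]
We call $g_i$ the {\em owner} of $b_{\vee_i}$ and $g'_i$ the owner of $b_{\wedge_i}$. The resource of each initial segment is owned by a {\em selector} agent, which is specified in the reductions. Some final segments $\sigma$ get an {\em observer} agent, whose only neighbour is $b_\sigma$.

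\medskip\noindent{\bf Preference lists. }
All resources follow one master list: the selectors, then $g_1,g_1',g_2,g_2',\dots$, then the observers. So $b_\sigma$ ranks its owner first. It has at most two other neighbours, which we call its {\em users}.

The agents also follow a master list. It begins with the private resources of Section~\ref{sec:efmhard}, if present. Next come the resources $b_\sigma$ in the order in which their segments enter gates, with $\sigma$ before $\tau$ at each gate. Then come the resources of the final segments, and last the $\LQ$ resources.

Given input bits, the {\em picking process} first makes the resources of the initial segments of value $0$ unavailable. Then the gate agents and observers, in master order, each take their best available resource, if there is one.

\begin{lemma}\label{lem:gadget}
The picking process matches every gate agent. It matches the observer of $\sigma$ if and only if $\sigma$ has value~$1$.
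\end{lemma}
\begin{proof}
A gate agent can always take the resource it owns, since the users pick later. We show by induction that $b_\sigma$ is left for its users exactly when $\sigma$ has value $1$. This holds for initial segments. At gate $i$, agent $g_i$ leaves $b_{\vee_i}$ free exactly when $b_\sigma$ or $b_\tau$ is available. Agent $g_i'$ leaves $b_{\wedge_i}$ free exactly when $b_\tau$ is still available after $g_i$ has picked, that is, when both were available. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:efm}}\label{sec:efmhard}

Consider variables $y_{i,v}$ for $1\le i\le q$ and $1\le v\le p$, where $p\ge2$. An assignment is a {\em selection} if, for each $i$, exactly one $y_{i,v}$ is true. As in the reduction of~\cite{KLNN20,Limaye21}, an agent sent to an $\LQ$ resource closes the resources that it prefers. Here this supplies any number of copies of an input literal.

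\begin{lemma}\label{lem:efmred}
Given a comparator circuit $C$ on the variables $y_{i,v}$, one can construct in time $(|C|pq)^{O(1)}$ an instance $G$ with $q$ $\LQ$ resources and $\ell_{LQ}=p$, such that some selection satisfies $C$ if and only if $G$ has a feasible, envy-free matching of size $|\A|$. Both sides of $G$ have master lists, and every non-$\LQ$ resource has at most three neighbours.
\end{lemma}
\begin{proof}
On selections we have
\[
y_{i,v}=\bigwedge_{v'\ne v}\neg y_{i,v'},\qquad 0=\bigwedge_v\neg y_{1,v},\qquad 1=\neg y_{1,1}\vee\neg y_{1,2}.
\]
After making these replacements, we may assume that every wire is initialized by a negative literal.

Build the gate gadgets for $C$, with one observer on the final segment of the output wire. For every $(i,v)$ add a selector $a_{i,v}$ and a {\em private} non-$\LQ$ resource $d_{i,v}$ adjacent only to it. The selector owns the set $B_{i,v}$ of resources of the initial segments labelled $\neg y_{i,v}$. Add $\LQ$ resources $x_1,\dots,x_q$. The new lists are
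\[
a_{i,v}:\ d_{i,v},\ B_{i,v},\ x_i\qquad\qquad x_i:\ a_{i,1},\dots,a_{i,p},
\]
with $B_{i,v}$ in master order. The structural claims are immediate.

Suppose that the selection with true variables $y_{1,v_1},\dots,y_{q,v_q}$ satisfies $C$. Match $a_{i,v_i}$ to $x_i$, match every other selector to its private resource, and run the picking process. The result is feasible, and it matches all agents by Lemma~\ref{lem:gadget}. A selector $a_{i,v_i}$ prefers only unmatched resources to $x_i$. The other selectors have their first choices. Any other agent prefers to its partner only resources that are unmatched or held by agents earlier in the master list. So there is no envy.

Conversely, let $M$ be a feasible, envy-free matching that matches all agents. Define a selection by $M(x_i)=a_{i,v_i}$. We show by induction along the circuit that if a segment has value $0$, then its resource is not matched to a user.

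An initial segment of value $0$ has its resource in some $B_{i,v_i}$. The owner $a_{i,v_i}$ has its last choice, so it would envy a user matched to this resource. Now consider gate $i$, with incoming segments $\sigma$ and $\tau$.
\begin{itemize}
\item If $\vee_i$ has value $0$, then so have $\sigma$ and $\tau$. By induction $g_i$ holds neither $b_\sigma$ nor $b_\tau$. Since $g_i$ is matched, it holds $b_{\vee_i}$.
\item If $\wedge_i$ has value $0$, then $g_i'$ does not hold $b_\tau$. When $\tau$ has value $0$, this is the induction hypothesis. When $\sigma$ has value $0$, agent $g_i$ does not hold $b_\sigma$, and it would envy $g'_i$ at $b_\tau$. Since $g_i'$ is matched, it holds $b_{\wedge_i}$.
\end{itemize}
This completes the induction. The observer is matched, so the output has value $1$. \qed
\end{proof}

Now let $(C,\kappa)$ be an instance of weighted satisfiability for a comparator circuit on variables $\xi_1,\dots,\xi_p$. We may assume that $p\geq 2$ and $1\le\kappa\le p$. Put $q=\kappa$, substitute $\bigvee_i y_{i,v}$ for $\xi_v$, and take the conjunction with the clauses $\neg y_{i,v}\vee\neg y_{j,v}$ for all $i<j$ and all $v$. By Proposition~\ref{prop:cc} the result is a comparator circuit of polynomial size. It is satisfied by some selection exactly when $C$ has a satisfying assignment of weight $\kappa$. So Lemma~\ref{lem:efmred} gives $\WCC$-hardness, and with Lemma~\ref{lem:member} we obtain Theorem~\ref{thm:efm}.

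\subsection{Proof of Theorem~\ref{thm:rsm}}

We reduce from {\sc Clique}, which is $W[1]$-hard in the clique size $\kappa$~\cite{FG06}. Let $\mu=\binom{\kappa}{2}$ and $q=3\mu$. We may assume that $\kappa\ge2$, and that the input graph $H$ has at least $\mu$ edges and no isolated vertex.

\medskip\noindent{\bf The network. }
For every edge $e=\{u,v\}$ of $H$, take three wires $e^0,e^u,e^v$. Apply the following sorting stages, which also mark some wires as {\em good}.
\begin{enumerate}
\item Sort every triple so that $e^0$ receives the largest bit.
\item Sort all the wires $e^0$. The $\mu$ wires in the highest positions are good.
\item For each vertex $u$, sort the wires $e^u$ with $u\in e$. The wire in the highest position is the {\em lead} of $u$, and the others are good.
\item Sort the leads. The $\kappa$ wires in the highest positions are good.
\end{enumerate}

\begin{lemma}\label{lem:clique}
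$H$ has a clique of size $\kappa$ if and only if, for some input with exactly $q$ ones, all the ones end on good wires.
\end{lemma}
\begin{proof}
Given a clique, put ones on the triples of its $\mu$ edges. Then $\mu$ ones enter stage 2 and $\kappa$ ones enter stage 4, so all ones end on good wires.

Conversely, suppose that all $q$ ones end on good wires. Every triple that contains a one sends a one to stage 2, so there are at most $\mu$ such triples. As $q=3\mu$, there are exactly $\mu$ of them, and they are full. Every endpoint of the corresponding edges sends a one to stage 4. So these $\mu$ edges span at most $\kappa$ vertices, and they form a clique. \qed
\end{proof}

\noindent{\bf Reduction. }
Let the network have wire set $W$ and $L$ gates. Build its gate gadgets, with an observer on the final segment of every good wire. Add $\LQ$ resources $x_1,\dots,x_q$. Each initial segment $\sigma$ gets its own selector, with the list $b_\sigma,x_1,\dots,x_q$. Put $k=|W|+2L+q$.

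\begin{lemma}\label{lem:rsmred}
The instance has a feasible, relaxed stable matching of size at least $k$ if and only if $H$ has a clique of size $\kappa$.
\end{lemma}
\begin{proof}
Let $S$ be a set of $q$ wires. Match their selectors to $x_1,\dots,x_q$ in any order, match every other selector to the resource it owns, and run the picking process with ones on $S$. This matching is feasible. It is relaxed stable, because the other selectors have their first choices, and every resource that a gate agent or observer prefers to its partner is held by an earlier agent. By Lemma~\ref{lem:gadget}, its size is $|W|+2L$ plus the number of ones that end on good wires.

Every feasible, relaxed stable matching $M$ has this form. Indeed, exactly $q$ selectors hold $\LQ$ resources, and no other agent may lie on a blocking edge. So every other selector holds the resource it owns, as the two rank each other first. Likewise, every gate agent and observer holds its best resource among those not held by earlier agents, if there is one; otherwise that edge would block $M$. This is the picking process. The claim now follows from Lemma~\ref{lem:clique}. \qed
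\end{proof}

Lemmas~\ref{lem:member}, \ref{lem:w1} and~\ref{lem:rsmred} together prove Theorem~\ref{thm:rsm}.

\subsection{Proof of Theorem~\ref{thm:fine}}

We use the usual translation between a choice among $p$ options and $\log_2p$ bits~\cite{ADF95}. We may assume that $\epsilon,\delta<1$.

Assume (i), and let $C$ have $\nu\ge1$ variables. For a constant $q$ chosen below, divide the variables into $q$ groups of size $\lceil\nu/q\rceil$, adding dummy variables if necessary. Put $p=2^{\lceil\nu/q\rceil}$, and let $y_{i,v}$ mean that group $i$ takes its $v$-th assignment. On selections, every variable of $C$ is a disjunction of variables $y_{i,v}$. Substitute these disjunctions, apply Lemma~\ref{lem:efmred}, and run the algorithm from (i). The total time is
\[
O\bigl(f(q)\cdot p^{(1-\epsilon)q}\cdot(|C|pq)^{c}\bigr)
\]
for a constant $c$ that does not depend on $q$. Fix $q\ge2c/\epsilon$. Since $p^q\le2^{\nu+q}$, the time is $O(2^{(1-\epsilon/2)\nu}|C|^c)$, which gives (ii).

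Assume (ii), and take the circuit of Lemma~\ref{lem:member}. For each $\LQ$ resource, encode the position of its partner in its list by $\lceil\log_2\ell_{LQ}\rceil$ new variables. Replace every $y_e$ by the conjunction that tests for the position of $e$. The resulting circuit has size $m^{O(1)}$ and $\nu=q\lceil\log_2\ell_{LQ}\rceil$ variables, and it is satisfiable exactly for yes-instances. Since $2^{(1-\delta)\nu}\le2^q\,\ell_{LQ}^{(1-\delta)q}$, statement (i) follows.

\section{Concluding Remarks}\label{sec:disc}

Under acyclic preferences, both problems choose the input of a comparator network. Envy-freeness lets one choice set arbitrarily many input wires, which gives all of $\WCC$. Relaxed stability lets one choice set only two, and Theorem~\ref{thm:shortcut} then confines the problem to $W[1]$.

For larger quotas, with the definitions of~\cite{KLNN20}, the parameter corresponding to $q$ is the sum of the lower-quotas. Replace a resource with quotas $[l,u]$, where we may assume $u\le|\A|$, by $u$ clones. The clones are consecutive in the agents' lists, and $l$ of them are $\LQ$ resources. For envy-freeness, put the $\LQ$ clones first; a solution is transferred by filling the clones in the resource's order of preference. For relaxed stability, where up to $l$ agents of the resource may block, put the $\LQ$ clones last. A solution is transferred by giving them $l$ agents that include all the blocking ones, and filling the other clones in order of preference. In both cases, merging the clones transfers a solution back. Sizes and master lists are preserved. So the $\WCC$-completeness of $\MAXEFM$ carries over, and so does the $W[1]$-completeness of $\MAXRSM$ with a master list.

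We have not determined the exact complexity of $\MAXRSM$ under arbitrary preferences, where our bounds are $W[1]$-hardness and membership in $\WCC$. Without acyclicity the edges have no common order in which to be scanned, and the circuit of Lemma~\ref{lem:smcircuit} reads every input many times. Theorem~\ref{thm:shortcut} therefore does not apply. It is open whether the problem remains in $W[1]$ in this case.

\begin{thebibliography}{99}

\bibitem{ALMO08}
Abraham, D.J., Levavi, A., Manlove, D.F., O'Malley, G.: The stable roommates problem with globally ranked pairs. Internet Mathematics 5(4) (2008)

\bibitem{ADF95}
Abrahamson, K.A., Downey, R.G., Fellows, M.R.: Fixed-parameter tractability and completeness IV: On completeness for W[P] and PSPACE analogues. Annals of Pure and Applied Logic 73(3) (1995)

\bibitem{BH20}
Boehmer, N., Heeger, K.: A fine-grained view on stable many-to-one matching problems with lower and upper quotas. In: WINE (2020). arXiv:2009.14171

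\bibitem{CL22}
Cavalar, B.P., Lu, Z.: Algorithms and lower bounds for comparator circuits from shrinkage. In: ITCS (2022). arXiv:2111.14974

\bibitem{CFL14}
Cook, S.A., Filmus, Y., L\^e, D.T.M.: The complexity of the comparator circuit value problem. ACM Transactions on Computation Theory 6(4) (2014). arXiv:1208.2721

\bibitem{DFR98}
Downey, R.G., Fellows, M.R., Regan, K.W.: Descriptive complexity and the W hierarchy. In: Proof Complexity and Feasible Arithmetics. AMS (1998)

\bibitem{FG06}
Flum, J., Grohe, M.: Parameterized Complexity Theory. Springer (2006)

\bibitem{FHKS26}
Friemel, J., Hoitz, T., Keldenich, P., Schmidt, A.: Matching with multiple bottlenecks: Parameterized complexity and approximation. arXiv:2610.06111 (2026)

\bibitem{GS62}
Gale, D., Shapley, L.S.: College admissions and the stability of marriage. American Mathematical Monthly 69(1) (1962)

\bibitem{GJRSZ20}
Gupta, S., Jain, P., Roy, S., Saurabh, S., Zehavi, M.: On the (parameterized) complexity of almost stable marriage. In: FSTTCS (2020). arXiv:2005.08150

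\bibitem{HIM16}
Hamada, K., Iwama, K., Miyazaki, S.: The hospitals/residents problem with lower quotas. Algorithmica 74(1) (2016)

\bibitem{KLNN20}
Krishnaa, P., Limaye, G., Nasre, M., Nimbhorkar, P.: Envy-freeness and relaxed stability: Hardness and approximation algorithms. In: SAGT (2020). See also arXiv:1910.07159

\bibitem{Limaye21}
Limaye, G.: Envy-freeness and relaxed stability for lower-quotas: A parameterized perspective. arXiv:2106.09917 (2021)

\bibitem{MS92}
Mayr, E.W., Subramanian, A.: The complexity of circuit value and network stability. Journal of Computer and System Sciences 44(2) (1992)

\bibitem{NNR23}
Nasre, M., Nimbhorkar, P., Ranjan, K.: Critical relaxed-stable matchings with ties in the many-to-many setting. arXiv:2303.12325 (2023)

\bibitem{Roth86}
Roth, A.E.: On the allocation of residents to rural hospitals: A general property of two-sided matching markets. Econometrica 54(2) (1986)

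\bibitem{SC22}
Schlotter, I., Cseh, \'A.: Maximum-utility popular matchings with bounded instability. arXiv:2205.02189 (2022)

\bibitem{ST83}
Sleator, D.D., Tarjan, R.E.: A data structure for dynamic trees. Journal of Computer and System Sciences 26(3) (1983)

\bibitem{ST13}
Stockhusen, C., Tantau, T.: Completeness results for parameterized space classes. In: IPEC (2013). arXiv:1308.2892

\bibitem{Sub94}
Subramanian, A.: A new approach to stable matching problems. SIAM Journal on Computing 23(4) (1994)

\bibitem{WR18}
Wu, Q., Roth, A.E.: The lattice of envy-free matchings. Games and Economic Behavior 109 (2018)

\bibitem{Yokoi20}
Yokoi, Y.: Envy-free matchings with lower quotas. Algorithmica 82(2) (2020). arXiv:1704.04888

\end{thebibliography}
\end{document}
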